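\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Ft}{\widetilde F}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\test}{\operatorname{test}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Methods for Submodular Maximization\\ with Optimal Ratio and Nearly Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

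\begin{abstract}
We study the maximization of a sum of $m$ nonnegative submodular functions on $n$ elements, counting evaluations of individual summands. No monotonicity, boundedness or variance assumption is made. Let $\alpha^*$ be the supremum of the ratios attainable with subexponentially many evaluations of a single function under a partition matroid constraint. It is known that $0.464<\alpha^*<0.471$. We prove that a stochastic gradient method attains every ratio below $\alpha^*$ with $\widetilde O(m+n)$ evaluations. This holds for every matroid, and for the multilinear relaxation over every down-closed convex set containing the unit vectors. Without constraints, the method attains every ratio below $1/2$. The ratios are optimal, and the cost is optimal up to logarithmic factors. Thus a constant ratio other than the threshold costs either nearly linearly or exponentially many evaluations, which is new even for $m=1$. For an expectation of bounded submodular functions under an unknown distribution, $\widetilde O(n)$ evaluations suffice at any fixed additive accuracy.
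\end{abstract}

\section{Introduction}
Objectives with diminishing returns often arise as sums over users or data points. When they reward diversity or penalize redundancy, they are not monotone. We consider the \emph{finite-sum} problem
\begin{equation}\label{eq:problem}
\OPT=\max_{x\in\K}F(x),\qquad F\text{ the multilinear extension of }f=\sum_{\theta=1}^m f_\theta,
\end{equation}
where each $f_\theta$ is a nonnegative submodular function on $n$ elements and $\K$ is convex. The cost of an algorithm is the number of values $f_\theta(S)$ that it requests.

Hassani, Soltanolkotabi and Karbasi \cite{HSK} showed that stochastic gradient methods carry approximation guarantees for monotone objectives. They also compared these methods experimentally with the greedy algorithm under this measure of cost. Their gradient estimate spends $n$ evaluations on every sampled summand, and their iteration count grows with its variance and with the diameter of $\K$. Later work improved the ratio and removed monotonicity. For non-monotone objectives, however, the cheapest known algorithms have much worse ratios than the best ones, and the best ones are not known to be cheap. This raises the following question.
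\begin{quote}
Can a gradient method reach the \emph{best possible ratio} with only a few evaluations per summand and per element?
\end{quote}
We show that it can. Let $\alpha^*$ be the supremum of the ratios attainable with $2^{o(n)}$ evaluations for one function and a partition matroid. We prove the following.
\begin{itemize}
\item Every fixed ratio $\alpha<\alpha^*$ is attained for \eqref{eq:problem} with $\widetilde O(m+n)$ evaluations. Without constraints, the same holds for every $\alpha<1/2$.
\item Every fixed ratio above $1/4$ requires $\Omega(m+n/\log n)$ evaluations.
\item Every ratio below $\alpha^*$ is certified by a first-order inequality of the kind used in \cite{HSK}, with constants independent of $n$.
\item An element can be sampled in proportion to the absolute value of its marginal with polylogarithmically many evaluations, although marginals of opposite signs may cancel.
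\end{itemize}
These results have three consequences. First, under matroid constraints, raising the budget from nearly linear to any polynomial does not raise the approximation threshold. Any present or future ratio obtained with polynomially many evaluations, such as the ratio $2\sqrt3-3$ of \cite{AD}, can be approached at nearly linear cost. Second, the sizes of the data set and of the ground set add instead of multiplying. Third, the stochastic problem of \cite{KLHK,HSK}, where $f=\E_\theta f_\theta$, is solved at nearly linear cost without monotonicity.

\section{Finite-sum submodular maximization}
Let $V=\{1,\dots,n\}$ with $n\ge2$. A function $\varphi:2^V\to\R$ is submodular if $\varphi(A)+\varphi(B)\ge\varphi(A\cup B)+\varphi(A\cap B)$. We write $\varphi(i|R)=\varphi(R\cup\{i\})-\varphi(R)$, which is zero for $i\in R$. The notation $R\sim x$ means that $R$ contains each $i$ independently with probability $x_i$. The multilinear extension of $f$ is $F(x)=\E_{R\sim x}f(R)$. All its second partial derivatives are nonpositive, and
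\begin{equation}\label{eq:partial}
(1-x_i)\,\partial_iF(x)=\E_{R\sim x}f(i|R).
\end{equation}
Inequalities, minima $x\wedge y$, products $x\circ y$ and the parts $x^\pm=\max(\pm x,0)$ are coordinatewise. We put $x\oplus y=x+y-x\circ y$ and $c(S)=\sum_{i\in S}c_i$.

Throughout, $\K\subseteq[0,1]^n$ is compact, convex and down-closed, and contains the unit vectors $e_1,\dots,e_n$. The last condition says that infeasible elements have been deleted. Let $\lambda\ge1/n$ be the largest number with $\lambda\one\in\K$. An algorithm knows $\K$, may use randomness and exact real arithmetic, and may evaluate a summand on any set.

\begin{definition}
The threshold $\alpha^*$ is the supremum of the numbers $\alpha$ with the following property. Some algorithm, given any nonnegative submodular function and any partition matroid on $n$ elements, makes $2^{o(n)}$ evaluations and returns an independent set whose expected value is at least $\alpha$ times the maximum.
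\end{definition}

\section{Background and related work}
For monotone objectives, the ratio $1/2$ of \cite{HSK} was raised to $1-1/e$ by conditional gradient methods \cite{MHK} and by gradient ascent on an auxiliary function \cite{Zhang}. Pedramfar and Aggarwal \cite{PA} formalized the linear inequalities behind gradient ascent results as upper-linearizability. For non-monotone objectives without constraints, the optimal ratio is $1/2$ \cite{FMV,BFNS}. Under matroid and down-closed constraints, the ratio has risen from $0.401$ \cite{BF} to $4/9$ \cite{AL} and $2\sqrt3-3$ \cite{AD}, against an oracle upper bound of about $0.47044$ \cite{AL}. The recent preprint \cite{Thr} addresses the optimal threshold for continuous functions, in a model where one query returns a whole gradient. Our proofs use none of these bounds. Our subject is the cost of approaching the threshold.

At nearly linear cost, the best earlier ratios that we know for one non-monotone function approach $0.377$ under a cardinality constraint \cite{CNPK} and $1/4$ under a general matroid \cite{Han}. The algorithm of \cite{KOSS} approaches $1/e$ with $\widetilde O(nk^2)$ evaluations for a matroid of rank $k$. Terao \cite{Terao} approaches $1-1/e$ at nearly linear cost for one monotone function. Applied to a sum, all these costs are multiplied by $m$. Sparsification and weighted mini-batching \cite{RY,Sch,Bao} reduce the number of summands, but these constructions first evaluate each summand $\Omega(n)$ times.

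We use several earlier ideas. Lemma~\ref{lem:hard} is a first-order version of Vondr\'ak's symmetry gap argument \cite{Von}. The use of greedy marginals along the small coordinates comes from \cite{AD}. Exponential clocks are a standard sampling tool in streaming \cite{AKO,JW}. Spending a little of the budget to shrink the marginals appears in \cite{BFS}, and lower bounds by counting answers appear in \cite{LFKK}.

\section{Algorithms and main results}
We first state the main theorem and then its three ingredients.

\subsection{Optimal ratio at nearly linear cost}
\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every $\alpha<\alpha^*$, some algorithm makes at most $C_\alpha(m+n)\log^c(mn)$ evaluations and returns $x\in\K$ with
\[
\E F(x)\ge\alpha\,\OPT .
\]
The constant $C_\alpha$ depends only on $\alpha$. For $\K=[0,1]^n$ the same holds for every $\alpha<1/2$, with $C_\alpha$ polynomial in $(1/2-\alpha)^{-1}$.
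\end{theorem}

\begin{corollary}\label{cor:main}
Fix $\alpha<\alpha^*$.
\begin{itemize}
\item[(i)] Under any matroid constraint, $\widetilde O(m+n)$ evaluations give an independent set whose expected value is at least $\alpha$ times the maximum.
\item[(ii)] If $f=\E_\theta f_\theta$ with $0\le f_\theta\le1$, and $\theta$ can be sampled, then $\widetilde O(n/\epsilon^2)$ evaluations give $x\in\K$ with $\E F(x)\ge\alpha\OPT-\epsilon$.
\end{itemize}
\end{corollary}
Ratios above $\alpha^*$ are out of reach by definition. Appendix~\ref{app:lower} shows that the cost $m+n$ is optimal up to logarithmic factors.

\subsection{First-order comparisons}
For monotone $f$, the analysis in \cite{HSK} rests on the inequality $F(o)\le2F(x)+\ip{\nabla F(x)}{o-x}$. We generalize it as follows.

\begin{definition}\label{def:comp}
A \emph{comparison} at $x\in(0,1]^n$, with ratio $\alpha\in(0,1]$ and weight $\kappa\ge1$, consists of a random point $h(x)\in[0,1]^n$ and signed measures $\mu_1,\dots,\mu_n$ on $[0,1]^n$ such that:
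\begin{itemize}
\item[(a)] for every nonnegative submodular $f$ and every $o\in[0,1]^n$,
\[
F(o)\le\frac1\alpha\E F(h(x))+\ip{g}{o-x},\qquad g_i=\int\partial_iF\,d\mu_i;
\]
\item[(b)] each $\mu_i$ has total variation at most $\kappa$, and $\mu_i=\mu_j$ whenever $x_i=x_j$;
\item[(c)] $\mu_i$ is supported on points $p$ with $x_ip_j\le\kappa x_j$ for all $j$.
\end{itemize}
\end{definition}
Conditions (b) and (c) make $g$ cheap to estimate. The next theorem shows that they lose nothing in the ratio. From now on $\epsilon\in(0,1/5]$ is rational and $\Gamma=\{(1+\epsilon)^{-\ell}:\ell=1,2,\dots\}$.

\begin{theorem}[Comparisons]\label{thm:comp}
For $0<\alpha<\alpha^*$ there is $\kappa=\kappa(\alpha,\epsilon)$ such that, in every dimension, every $x\in\Gamma^n$ has a comparison with ratio $\alpha\frac{1-\epsilon}{1+\epsilon}$, weight $\kappa$ and $h(x)\le x$.
\end{theorem}

\subsection{Sampling signed marginals}
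\begin{theorem}[Sampler]\label{thm:sampler}
Let $\varphi$ be nonnegative and submodular, $R\subseteq V$ and $0<\delta\le1/2$. Let $a\in(\{0\}\cup[\delta,1])^n$ and $b\ge\|a\|_\infty\varphi(R)$, and put
\[
Z=b+\sum_ia_i|\varphi(i|R)|.
\]
A procedure $\textsc{Sample}(\varphi,R,a,b)$ makes $O(\log^5(n/\delta))$ evaluations and behaves as follows, up to total variation error $O(\delta)$. If $Z=0$, it reports this. Otherwise it returns $i\in V$ with probability $a_i|\varphi(i|R)|/Z$, and $0$ with probability $b/Z$. It also returns an exponential variable with mean $1/Z$.
\end{theorem}
Averaging $O(\beta^{-2}\log(1/\delta))$ of these exponential variables estimates the \emph{normalizer} $Z$ within a factor $1\pm\beta$, with high probability. We may take the estimate to be at least $b$.

\subsection{A two-level stochastic gradient method}
Algorithm~\ref{alg} combines the two methods of \cite{HSK}. Mirror ascent chooses a cap $u\in\K$ and runs for only polylogarithmically many rounds. Below each cap, projected stochastic gradient ascent takes $\widetilde O(n)$ steps, each changing at most one coordinate. The full list of summands is visited only when the cap changes. The parameters are given in Section~\ref{sec:method}.

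\begin{algorithm}[ht]
\caption{Two-level stochastic gradient method}\label{alg}
\begin{algorithmic}
\STATE Shrink the marginals with a vector $y\in\epsilon\K$ and bound them by a vector $\bar w$ (Lemma~\ref{lem:damp}).
\FOR{$s=1$ \textbf{to} $S$}
\STATE Get $u_s\in\K$ from mirror ascent with mirror map $\sum_i\bar w_iu_i\ln u_i$ (Lemma~\ref{lem:mirror}).
\STATE Take $T$ projected stochastic gradient steps in the box $\epsilon u_s\le z\le u_s$ (Lemma~\ref{lem:box}).
\STATE Form an upper estimate $r_s\ge0$ of their average gradient, and pass $r_s\wedge\bar w$ to mirror ascent.
\ENDFOR
\STATE Pick one of the $ST$ iterates uniformly and round it down to $x\in\Gamma^n$.
\STATE \textbf{Output} $\big((1-\epsilon)h(x)\big)\oplus y$.
\end{algorithmic}
\end{algorithm}

We write $\PP$ for any quantity bounded by a fixed polynomial in $\kappa$, $1/\epsilon$ and $\log(mn)$.

\begin{theorem}[Gradient method]\label{thm:method}
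Suppose that every $x\in\K\cap\Gamma^n$ with $x\ge\frac12\epsilon^2\lambda\one$ has a comparison with ratio $\alpha$, weight $\kappa$ and $h(x)\in\K$. Then Algorithm~\ref{alg} makes $(m+n)\PP$ evaluations and returns a point of $\K$ with expected value at least $(\alpha-O(\epsilon))\OPT$. The constant in $O(\epsilon)$ is absolute.
\end{theorem}

\begin{remark}
The weight in Theorem~\ref{thm:comp} is not explicit, and our proof makes it grow very quickly as $\alpha\to\alpha^*$ and $\epsilon\to0$. The comparisons are assembled from finitely many measures that depend only on $\alpha$ and $\epsilon$. Our bounds count evaluations, including those on large infeasible sets. We do not claim nearly linear running time.
\end{remark}

\section{Conclusion}
We have shown that gradient methods approach the optimal ratio for non-monotone submodular maximization at nearly optimal cost, for single functions, finite sums and expectations. Our argument does not compute $\alpha^*$. It also leaves open whether $C_\alpha$ can be polynomial in $(\alpha^*-\alpha)^{-1}$. By Theorem~\ref{thm:method}, comparisons of polynomial weight would be enough.

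\section{Proofs}
We prove Theorems~\ref{thm:comp}, \ref{thm:sampler} and~\ref{thm:method} in this order and then combine them. Notation introduced in a subsection is local to it.

\subsection{Existence of comparisons (Proof of Theorem~\ref{thm:comp})}
Call a function on a box with lower corner $0$ \emph{admissible} if it is smooth and nonnegative and all its second partial derivatives are nonpositive. Such a function is concave on segments with comparable endpoints. Hence, for $z,z'$ in the box and $r\in[0,1]$,
\begin{equation}\label{eq:shrink}
G(rz)\ge rG(z),\qquad G((1-r)z+rz')\ge(1-r)^2G(z).
\end{equation}
For the second bound, move the decreasing coordinates first and the increasing ones afterwards. Each move covers a fraction $r$ of a segment in the box.

\subsubsection{Hard instances}
\begin{lemma}\label{lem:hard}
Let $s\in(0,1)^d$ be rational and let $G(y',y'')$ be admissible on $[0,1]^{2d}$. Suppose that $(1-s_\ell)\partial_{y'_\ell}G=s_\ell\partial_{y''_\ell}G$ for all $\ell$ whenever $y'=y''$. Then $\alpha^*G(\one,0)\le\max_{0\le p\le s}G(p,p)$.
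\end{lemma}
\begin{proof}
Use the coordinates $p_\ell=s_\ell y'_\ell+(1-s_\ell)y''_\ell$ and $D=y'-y''$. The hypothesis says that $\partial G/\partial D=0$ at $D=0$. The function $\bar G=G(p,p)$ is admissible, $G-\bar G=O(|D|^2)$ and $\nabla(G-\bar G)=O(|D|)$.

Let $\vartheta_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For large $N$ put $\vartheta=\vartheta_0(N^{-1}\ln(1/|D|))$. Its first and second derivatives are $O(N^{-1}|D|^{-1})$ and $O(N^{-1}|D|^{-2})$. So the second partial derivatives of $(1-\vartheta)G+\vartheta\bar G$ are at most $O(1/N)$. Adding $O(1/N)\cdot(d^2-(\sum_\ell p_\ell)^2)$ gives an admissible function $\widehat G$. It depends only on $p$ where $|D|\le e^{-2N}$, and $\widehat G(\one,0)\ge G(\one,0)$.

Take $d$ parts $V_\ell$ of size $n_0$ with integer capacities $s_\ell n_0$, and uniformly random subsets $O_\ell\subset V_\ell$ of size $s_\ell n_0$. Let $f(S)=\widehat G(y',y'')$, where $y'_\ell$ and $y''_\ell$ are the fractions of $O_\ell$ and $V_\ell\setminus O_\ell$ that lie in $S$. This function is nonnegative and submodular, and the independent set $\bigcup_\ell O_\ell$ has value at least $G(\one,0)$.

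For a fixed $S$, the vector $p$ does not depend on the sets $O_\ell$. By Hoeffding's inequality, $|D|\le e^{-2N}$ except with probability $e^{-\Omega(n_0)}$. Fix the random bits of an algorithm making $2^{o(n_0)}$ evaluations, and answer them with $\widehat G(p,p)$. By a union bound, with probability $1-o(1)$ these answers are correct, and the output also has value $\widehat G(p,p)$. That value is at most $\max_{p\le s}G(p,p)+O(1/N)$. Let $n_0\to\infty$ and then $N\to\infty$.
\end{proof}

We need a robust version of this lemma, in which two scalar variables $a$ and $t$ represent all the small coordinates. Fix rational levels $s\in(0,1)^L$ and numbers $k,\kappa\ge1$. Let $G(a,t,y)$ be admissible on $[0,1]\times[0,k]\times[0,1]^{2L}$, with $y=(y',y'')$. Write $\star=(1,0,\one,0)$ and define
\begin{align*}
E_0[G](t,p)&=(\partial_aG-\partial_tG)(0,t,p,p),\\
E_\ell[G](t,p)&=\big((1-s_\ell)\partial_{y'_\ell}G-s_\ell\partial_{y''_\ell}G\big)(0,t,p,p)\qquad(1\le\ell\le L),\\
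\val(G)&=\max\{G(0,t,p,p):t\le1,\ p\le s\},\\
\df(G)&=(1-1/\kappa)\,G(0,k,\one)-G(1,k,\one).
\end{align*}

\begin{lemma}\label{lem:robust}
For $0<\alpha<\alpha^*$ and any such levels, there are $k$ and $\kappa$ for which every admissible $G$ obeys
\[
G(\star)\le\frac{\val(G)}\alpha+\kappa\sum_{\ell=0}^L\|E_\ell[G]\|_\infty+\kappa\df(G)^+ .
\]
\end{lemma}
\begin{proof}
Fix $\gamma\in(0,1/4)$ with $\alpha+2\gamma<(1-4\gamma)\alpha^*$. Below, $C$ denotes constants that depend only on $\gamma$ and $s$. We choose $T$ large, put $k=2T+1$, and then choose $\kappa$ large in terms of $T$.

Suppose that $G$ violates the inequality, and scale it so that $G(\star)=1$. Then $\val(G)<\alpha$, $\|E_\ell[G]\|_\infty\le1/\kappa$ and $\df(G)\le1/\kappa$. By \eqref{eq:shrink}, $G(0,k,\one)\le Ck$. So for large $\kappa$,
\begin{equation}\label{eq:top}
G(1,k,\one)-G(0,k,\one)\ge-\gamma/2 .
\end{equation}
We turn $G$ into a counterexample to Lemma~\ref{lem:hard}.

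\emph{Step 1: smoothing.} We first show that $|\partial_aG|\le C$ where $a\le1-\gamma$ and $t\ge\gamma/2$. For $t\ge\gamma/2$,
\[
\partial_aG\le\partial_aG(0,\gamma/2,0)\le\partial_tG(0,\gamma/2,0)+1\le(2/\gamma)G(0,\gamma/2,0)+1\le C .
\]
For $a\le1-\gamma$, this bound and \eqref{eq:top} give
\[
\partial_aG\ge\partial_aG(1-\gamma,k,\one)\ge\big(G(1,k,\one)-G(1-\gamma,k,\one)\big)/\gamma\ge-C .
\]
Let $\rho\in(1-2\gamma,1-\gamma)$ and $v_\ell\in(0,\gamma s_\ell)$ be independent, with smooth compactly supported densities. For $t\le2T$ define
\[
G_1(a,t,y)=\E\,G\big(\rho a,\ \rho(t+\gamma),\ (1-\gamma)y+(v,v)\big)+\gamma(a+t).
\]
This function is admissible, $\val(G_1)\le\alpha+\gamma$, and $G_1(\star)\ge1-4\gamma$ by \eqref{eq:shrink}. Derivatives of $E_\ell[G_1]$ in $t$ and $p$ can be moved onto the densities of $\rho$ and $v$. Hence $\|E_\ell[G_1]\|_{C^2}\le C/\kappa$.

Put $\Delta_1(a,t,y)=G_1(a,t,y)-G_1(0,t,y)$. Then
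\begin{equation}\label{eq:Delta}
|\Delta_1|\le C,\qquad|\nabla_y\Delta_1|\le C,\qquad|\partial_t\Delta_1|\le C/(t+\gamma).
\end{equation}
The first bound follows from $|\partial_aG|\le C$. Integration by parts in $v_\ell$ bounds $(\partial_{y'_\ell}+\partial_{y''_\ell})\Delta_1$, and both terms are nonpositive, which gives the second. Integration by parts in $\rho$ bounds $(a\partial_a+(t+\gamma)\partial_t)\Delta_1$, which gives the third.

Let $J(a)=\Delta_1(a,2T,\one)$ and $H=J'(0)$. The function $J$ is concave, $J(0)=0$, and $J'(a)\le\partial_aG_1(a,t,y)$ everywhere. The difference $G(a,t,y)-G(0,t,y)$ is concave in $a$ and nonincreasing in $(t,y)$. So \eqref{eq:top} gives $J(1)\ge\gamma/2$. In particular $J\ge0$ and $H>0$.

\emph{Step 2: extension to large $t$.} Fix a smooth, concave, nondecreasing $\sigma_0$ that is the identity on $[0,1]$ and equals $2$ on $[3,\infty)$. Write $\sigma=\sigma(t)=T\sigma_0(t/T)$. Let $\delta>0$ be a small rational, chosen last; $o(1)$ refers to $\delta\to0$. For $0\le t\le1/\delta$ put
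\[
G_2(a,t,y)=\sigma'G_1(a,\sigma,y)+(1-\sigma')\big[G_1(0,\sigma,y)+J(a)\big]+J(\delta t)/\delta-H\sigma .
\]
On $[0,3T]$, the function $J(\delta t)/\delta-H\sigma$ tends uniformly to $H(t-\sigma)\ge0$. On $[3T,1/\delta]$ it is concave, and positive at both ends for small $\delta$. So $G_2\ge-o(1)$.

With $U(t,y)=G_1(0,t,y)-Ht$ and $\Delta=\Delta_1-J(a)$, we can also write
\begin{equation}\label{eq:G2}
G_2=U(\sigma,y)+\sigma'\Delta(a,\sigma,y)+J(a)+J(\delta t)/\delta .
\end{equation}
Here $\partial_a\Delta\ge0$ and $\partial_tU\ge-E_0[G_1](2T,\one)\ge-1/\kappa$. The second derivatives of $G_2$ that do not involve $t$ are nonpositive, by its definition. For the others, we differentiate \eqref{eq:G2} and discard nonnegative combinations of second derivatives of $G_1$ and $J$. By \eqref{eq:Delta}, and for $\kappa\ge T$, what remains is
\begin{align*}
\partial_t\partial_aG_2&\le\sigma''\partial_a\Delta\le0,\qquad\qquad
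\partial_t\partial_yG_2\le\sigma''\partial_y\Delta\le C/T,\\
\partial_t^2G_2&\le\sigma''\partial_tU+3\sigma'\sigma''\partial_t\Delta+\sigma'''\Delta\le C/T^2 .
\end{align*}
The middle expressions vanish unless $T\le t\le3T$.

\emph{Step 3: exact matching.} Put $s_0=\delta/(1+\delta)$ and use the coordinates
\[
\tau=a+t,\qquad D_0=a-s_0\tau,\qquad p_\ell=s_\ell y'_\ell+(1-s_\ell)y''_\ell,\qquad D_\ell=y'_\ell-y''_\ell .
\]
Thus $D=0$ means that $a=\delta t$ and $y'=y''$. For $0\le\ell\le L$, let $B_\ell(\tau,p)$ be $\partial G_2/\partial D_\ell$ at $D=0$. For $\tau\ge4T$, formula \eqref{eq:G2} gives $B_0=J'(a)-J'(\delta t)=0$, and $B_\ell=E_\ell[G_1](2T,p)$ for $\ell\ge1$. On $\tau\le4T$, as $\delta\to0$,
\[
B_0\to\sigma'(\tau)E_0[G_1](\sigma(\tau),p),\qquad B_\ell\to E_\ell[G_1](\sigma(\tau),p)\qquad\text{in }C^2.
\]
So for small $\delta$, the function $B=\sum_\ell D_\ell B_\ell$ and its second derivatives in $(a,t,y)$ are at most $C/\kappa$ in absolute value. For $\tau\ge4T$ it does not depend on $a$ or $t$.

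With $P=\sum_{\ell=1}^Lp_\ell$, define the admissible function
\[
\Psi=(1-e^{-\tau/T})(L+1-P)+(L^2+1-P^2)/T .
\]
Everywhere, $\Psi\ge1/T$ and its second derivatives in $y$ are at most $-1/(CT)$. On $\tau\le4T$, its second derivatives in $(a,t)$ are at most $-1/(CT^2)$, and its mixed derivatives between $(a,t)$ and $y$ are at most $-1/(CT)$. On $\tau\le1$ we have $\Psi\le C/T$.

By Step 2, $G_2+C\Psi$ has nonpositive second derivatives for a suitable $C$. For large $\kappa$ the same is true of $\Psi-B$, and $\Psi-B\ge1/(2T)$. Therefore
\[
G_3=G_2+C\Psi+(\Psi-B)
\]
is admissible for small $\delta$, and $\partial G_3/\partial D=0$ at $D=0$.

In the variables $y'_0=a$ and $y''_0=\delta t$, this is the hypothesis of Lemma~\ref{lem:hard} with levels $s_0,\dots,s_L$. The constraint on the new coordinate is $\tau\le1$. We have $G_3(\star)\ge G_1(\star)\ge1-4\gamma$. Where $D=0$, $\tau\le1$ and $p\le s$, we have $G_3\le\alpha+\gamma+C/T+o(1)\le\alpha+2\gamma$. The lemma now contradicts the choice of $\gamma$.
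\end{proof}

\subsubsection{From hardness to a comparison}
The right-hand side in Lemma~\ref{lem:robust} is the maximum of
\begin{equation}\label{eq:dual}
\frac1\alpha\int G(0,t,p,p)\,d\pi+\sum_{\ell=0}^L\int E_\ell[G]\,d\mu^{(\ell)}+\omega\df(G)
\end{equation}
over probability measures $\pi$ on $\{t\le1,\ p\le s\}$, signed measures $\mu^{(\ell)}$ of total variation at most $\kappa$, and $\omega\in[0,\kappa]$. These tuples form a convex weak-$*$ compact set, on which \eqref{eq:dual} is affine and continuous. The expression is linear in $G$, and the admissible functions form a convex cone. By the minimax theorem \cite{Fan}, a single tuple makes \eqref{eq:dual} at least $G(\star)$ for \emph{all} admissible $G$.

Let $b_0=1/2$ and $N=\lceil1/\epsilon\rceil$. For $r=1,\dots,N$, take as levels the elements of $\Gamma$ above $b_{r-1}$. Obtain $k_r$, $\kappa_r$ and a tuple as above, and set
\[
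b_r=\min\{b_{r-1}/2,\ 1/\kappa_r,\ \epsilon/k_r\}.
\]
None of this depends on $n$.

Fix $x\in\Gamma^n$ and $r$. Call $j$ \emph{large} if $x_j>b_{r-1}$ and \emph{small} if $x_j\le b_r$. Let $M_r$ be the set of the remaining coordinates. For $O\subseteq V$ define a point $X(a,t,y)\in[0,1+\epsilon]^n$ by
\[
X_j=\begin{cases}
tx_j+a\one[j\in O]&\text{if $j$ is small},\\
y'_\ell\one[j\in O]+y''_\ell\one[j\notin O]&\text{if $j$ is large and }x_j=s_\ell,\\
0&\text{if }j\in M_r.
\end{cases}
\]
Let $F_\epsilon(X)=F(X/(1+\epsilon))$. The function $G=F_\epsilon(X)$ is admissible, and $G(\star)\ge f(O\setminus M_r)/(1+\epsilon)$. The points $X(0,t,p,p)$ do not depend on $O$. They are at most $x$ on the support of $\pi$. At these points, with $o=\one_O$,
\[
E_0[G]=\sum_{j\text{ small}}(o_j-x_j)\partial_jF_\epsilon,\qquad
E_\ell[G]=\sum_{j:\,x_j=s_\ell}(o_j-x_j)\partial_jF_\epsilon .
\]

It remains to bound $\df(G)$. Let $X^0=X(0,k_r,\one)$. On sets of small coordinates, $Q(S)=F_\epsilon(X^0+\one_S)$ is nonnegative and submodular. Order the small coordinates by decreasing $x_j$, breaking ties by independent uniform labels. The expected marginal of $j$ in this order is
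\[
\nu_j=\int_0^1\partial_jF_\epsilon\big(X^0+\one_{\{i\text{ small}:\,x_i>x_j\}}+v\one_{\{i:\,x_i=x_j\}}\big)\,dv .
\]
Put $\nu_j=0$ for the other coordinates. Submodularity gives $G(1,k_r,\one)-Q(\emptyset)\ge\ip\nu o$. Also,
\[
\ip\nu x=\int_0^{1/\kappa_r}\big[Q(\{j\text{ small}:x_j\ge v\})-Q(\emptyset)\big]\,dv\ge-Q(\emptyset)/\kappa_r .
\]
Hence $\df(G)\le-\ip\nu{o-x}$.

Substituting in \eqref{eq:dual} yields
\[
\frac{f(O\setminus M_r)}{1+\epsilon}\le\frac1\alpha\E F(h_r)+\ip{g_r}{\one_O-x},
\]
where the random point $h_r\le x$ and the vector $g_r$ do not depend on $O$. The sets $M_r$ are disjoint, so submodularity and nonnegativity give $\sum_r(f(O)-f(O\setminus M_r))\le f(O)$. Average over $r$, then over $O\sim o$ for a given $o\in[0,1]^n$, and multiply by $\frac{1+\epsilon}{1-\epsilon}$. This proves condition (a) of Definition~\ref{def:comp}.

Condition (b) holds by construction, with total variation at most $3\max_r\kappa_r$. For (c), consider a point $p$ at which $\partial_iF$ is used. Every $j$ satisfies $x_j>b_N$, or $p_j\le k_rx_j$, or $x_j\ge x_i$. So $x_ip_j\le\max\{1/b_N,k_r\}\,x_j$. \qed

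\subsection{Analysis of the sampler (Proof of Theorem~\ref{thm:sampler})}
\begin{lemma}\label{lem:env}
If $\varphi$ is nonnegative and submodular and $R\subseteq V$, there is $\nu\in\R^n_+$ with $\nu(V)\le\varphi(R)$ and
\[
-\nu(S)\le\varphi(R\cup S)-\varphi(R)\le\sum_{i\in S}\varphi(i|R)^+\qquad\text{for all }S.
\]
In particular $\sum_i\varphi(i|R)^-\le\varphi(R)$.
\end{lemma}
\begin{proof}
The upper bound is submodularity. Edmonds' theorem \cite{Edm} states that a submodular $\psi$ with $\psi(\emptyset)=0$ has a vector $z\le0$ with $z(S)\le\psi(S)$ for all $S$ and $z(V)=\min\psi$. Apply it to $\psi(S)=\varphi(R\cup S)-\varphi(R)\ge-\varphi(R)$.
\end{proof}

Keep this $\psi$, and put $d_i=\psi(\{i\})$ and $c_i=d_i^++\nu_i$. Then $|\psi(S)|\le c(S)$ and $\sum_ia_ic_i\le Z$. Let $A$ be the support of $a$, and $\ell=\ln(n/\delta)$.

\emph{A group test.} For $B\subseteq A$, let $\test(B)$ be the largest $|\psi(S)|$ over $S=B$ and $\Theta(\ell)$ uniformly random subsets of $B$. Always $\test(B)\le c(B)$. We claim that $\test(B)\ge\frac13\max_{i\in B}|d_i|$, except with probability $(3/4)^{\Theta(\ell)}$.

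Let $i$ attain the maximum. If $d_i<0$, then $\psi(S\cup\{i\})-\psi(S)\le d_i$ for all $S\not\ni i$. So at least half of the subsets have $|\psi|\ge|d_i|/2$. If $d_i>0$, every partition $S,S'$ of $B\setminus\{i\}$ obeys
\[
\psi(S\cup\{i\})+\psi(S'\cup\{i\})\ge d_i+\psi(B).
\]
So either $|\psi(B)|\ge d_i/3$, or at least a quarter of the subsets have $\psi\ge d_i/3$. This proves the claim. We make $O(\ell^4)$ tests, so all succeed except with probability $\delta$.

\emph{The procedure.} The number $Z_0=b+3n\test(A)$ satisfies $Z\le Z_0\le4nZ/\delta$. In particular it detects $Z=0$. Otherwise draw independent standard exponentials $X_0$ and $X_i$, $i\in A$. Consider the times $X_0/b$ and $X_i/(a_i|d_i|)$. The earliest time and its index have exactly the required law.

To find them, we try $t=1/Z_0,2/Z_0,4/Z_0,\dots$, list all times at most $t$, and stop when there is one. The time of $i$ is at most $t$ exactly when $|d_i|\ge\tau_i:=X_i/(ta_i)$. Group the elements by the dyadic interval $[\tau,2\tau)$ containing $\tau_i$. Halve each group recursively, abandoning a block $B$ when $\test(B)<\tau/3$. Evaluate $d_i$ at the surviving singletons. No wanted element is abandoned.

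\emph{The cost.} A surviving block has $c(B)\ge\tau/3$. So at each depth the number of surviving blocks is at most
\[
N_t=\sum_{i\in A}\min\{1,\,6ta_ic_i/X_i\}.
\]
Except with probability $O(\delta)$, all $X_i$ lie in $[\delta/n,\ell]$ and the earliest time is at most $\ell/Z$. Then there are $O(\ell)$ groups and $O(\ell)$ values of $t$, all at most $t^*=2\ell/Z$. Since $\E[X_i^{-1}\one[X_i\ge\delta/n]]\le1+\ell$, Chernoff's bound gives $N_{t^*}=O(\ell^2)$ except with probability $O(\delta)$. There are $O(\ell)$ depths, so we make $O(\ell^4)$ tests and $O(\ell^5)$ evaluations. We stop with an arbitrary answer if this budget is exceeded. \qed

\subsection{Analysis of the gradient method (Proof of Theorem~\ref{thm:method})}\label{sec:method}
\subsubsection{Preliminary lemmas}
Take $\delta=(\epsilon/(\kappa mn))^{C}$ for a large absolute constant $C$. We analyze an ideal run. In it, \textsc{Sample} has exactly its stated law, and an inaccurate estimate of a normalizer, or an invalid output of Lemma~\ref{lem:upper}, is replaced by the true value. The real run caps all probabilities at one. Its output is always feasible, and its cost is always $(m+n)\PP$. The two runs can be coupled to agree with probability at least $1-\epsilon$. Since $0\le F\le\OPT$ on $\K$, this loses at most $\epsilon\OPT$.

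A \emph{list} is a family of $m'$ functions $\varphi_\theta$, each a positive multiple of some $f_{\theta'}(\,\cdot\cup R)$. They are nonnegative and submodular, and each of their values costs one evaluation. Their sum is $\tilde f$, with multilinear extension $\Ft$. For $u\in[\epsilon/n,1]^n$ put
\[
d_{\theta j}=\varphi_\theta(j|\emptyset),\qquad w_j=\sum_\theta d_{\theta j}^+,\qquad Z_\theta=\varphi_\theta(\emptyset)+\sum_ju_j|d_{\theta j}|,\qquad Z=\sum_\theta Z_\theta .
\]
Submodularity and Lemma~\ref{lem:env} give
\begin{equation}\label{eq:Z}
\nabla\Ft\le w,\qquad Z\le2\Ft(0)+\ip wu .
\end{equation}
Members with $Z_\theta=0$ vanish identically and are discarded. If none is left, the lemmas below are trivial. The number $Z_\theta$ is the normalizer of $\textsc{Sample}(\varphi_\theta,\emptyset,u,\varphi_\theta(\emptyset))$, whose output we call an \emph{anchor} for $\theta$. A \emph{table} consists of estimates $\widehat Z_\theta$ of all the $Z_\theta$, with sum $\widehat Z$. At relative accuracy $1/\PP$ it costs $m'\PP$ evaluations.

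\begin{lemma}\label{lem:upper}
With $(m'+n)\PP$ evaluations and failure probability $\delta$, we can find $w^\sharp\ge w$ with $\ip{w^\sharp}u\le7Z$.
\end{lemma}
\begin{proof}
Use a table of accuracy $1/6$. Draw $\theta$ with probability $\widehat Z_\theta/\widehat Z$ and then an anchor. The probability $p_j$ that the anchor is $j$ and $d_{\theta j}>0$ is at least $\frac56u_jw_j/\widehat Z$. Let $\hat p_j$ be its frequency in $\lceil8n\ln(n/\delta)\rceil$ trials. By Chernoff's bound, $p_j\le2\hat p_j+1/n$ for all $j$, except with probability $\delta$. Take $w^\sharp_j=2\widehat Z(2\hat p_j+1/n)/u_j$.
\end{proof}

\begin{lemma}\label{lem:mirror}
Let $\bar w\ge0$ and $W=\max_{u\in\K}\ip{\bar w}u$. Given $S$, there is a rule that chooses $u_s\in\K$ with $u_s\ge\epsilon\lambda\one$ from $r_1,\dots,r_{s-1}$, such that for all rewards $0\le r_s\le\bar w$ and all $o\in\K$,
\[
\frac1S\sum_{s=1}^S\ip{r_s}{(1-\epsilon)o-u_s}\le W\sqrt{2\ln(n/\epsilon)/S}.
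\]
\end{lemma}
\begin{proof}
Run online mirror ascent on $(1-\epsilon)\K+\epsilon\lambda\one\subseteq\K$ with the map $\sum_i\bar w_iu_i\ln u_i$. Coordinates with $\bar w_i=0$ play no role. The range of the map has length at most $W\ln(n/\epsilon)$. By Cauchy--Schwarz, $\sum_i\bar w_iv_i^2/u_i\ge(\sum_i\bar w_i|v_i|)^2/W$. So the map is $1/W$-strongly convex in the norm $\sum_i\bar w_i|v_i|$, and the rewards have dual norm at most $1$. For range $D$, modulus $\rho$ and such rewards, the average regret of mirror ascent is at most $\sqrt{2D/(\rho S)}$ \cite[Section 4.2]{Bub}.
\end{proof}

\subsubsection{Shrinking the marginals}
Lemma~\ref{lem:mirror} is useful only if $W\le\PP\cdot\OPT$. We arrange this by adding small random sets to the summands.

\begin{lemma}\label{lem:split}
Given a list, $u\in[0,1]^n$ and $0<\eta\le1/2$, let $N=\lceil55^2n/\eta^2\rceil$. With $O(m'+N)$ evaluations we can build a list of size at most $m'+N$ whose $\Ft'$ and $w'$ satisfy:
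\begin{itemize}
\item[(a)] $\E\Ft'(x)\ge(1-\eta)\Ft(x)$ for each fixed $x$;
\item[(b)] $\Ft'(x)\le\Ft(x\oplus\eta u)/(1-\eta)+\Err$ for all $x$ at once, where $\Err\ge0$ and $\E\Err\le\eta\Ft(\eta u)$;
\item[(c)] $w'\le w$ and $\E\ip{w'}u\le\ip wu/56+\Ft(\eta u)/\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Lambda_\theta$ be the largest of $55$ independent values $\varphi_\theta(R)$ with $R\sim\eta u$. Put $\Lambda=\sum_\theta\Lambda_\theta$ and $N_\theta=\max\{1,\lceil N\Lambda_\theta/\Lambda\rceil\}$, with $0/0=0$. Replace $\varphi_\theta$ by $N_\theta$ functions $\varphi_\theta(\,\cdot\cup R')/N_\theta$. For each of them draw a fresh $R\sim\eta u$, and let $R'=R$ if $\varphi_\theta(R)\le\Lambda_\theta$ and $R'=\emptyset$ otherwise.

Every element lies in $R$ with probability at most $\eta$. So Lemma~\ref{lem:env} gives
\begin{equation}\label{eq:neg}
\E\big(\varphi_\theta(S\cup R)-\varphi_\theta(S)\big)^-\le\eta\varphi_\theta(S),
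\end{equation}
and likewise for $R'$. This proves (a).

For (b), condition on the $\Lambda_\theta$ and fix $S$. The variable $X=(\varphi_\theta(S\cup R')-\varphi_\theta(S))^+$ lies in $[0,\Lambda_\theta]$, by subadditivity. Using \eqref{eq:neg} twice,
\[
\varphi_\theta(S)+\E X\le\E\varphi_\theta(S\cup R)+\eta\varphi_\theta(S)\le\E\varphi_\theta(S\cup R)/(1-\eta).
\]
The sum of $(X-\E X)/N_\theta$ over the new list is sub-Gaussian, with variance proxy $\sum_\theta\Lambda_\theta^2/(4N_\theta)\le\Lambda^2/(4N)$. Let $\Err$ be the largest positive part of this sum over the $2^n$ sets $S$. Its conditional mean is at most $\Lambda\sqrt{n/N}$, and $\E\Lambda\le55\Ft(\eta u)$. Averaging over $S\sim x$ gives (b).

Submodularity gives $w'\le w$. By exchangeability, $\varphi_\theta(R)>\Lambda_\theta$ has probability at most $1/56$, which accounts for the first term in (c). The second comes from
\[
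\sum_i\eta u_i\,\E\varphi_\theta(i|R)^+\le\E\sum_{i\in R}\varphi_\theta(i|R\setminus\{i\})^+\le\E\varphi_\theta(R).
\]
For the last step, delete from $R$ the elements with a positive term, one at a time, and use nonnegativity.
\end{proof}

Let $x^*$ be an optimal point of \eqref{eq:problem}. Put $S_0=\lceil128\ln(n/\epsilon)\rceil$, $S_1=S_0\lceil\log_2n\rceil$ and $\eta=\epsilon/S_1$.

\begin{lemma}\label{lem:damp}
With $(m+n)\PP$ evaluations we can find a list of size $m+n\PP$, a point $y\in\epsilon\K$ and a vector $\bar w\ge w$ such that, with $W=\max_{u\in\K}\ip{\bar w}u$:
\begin{itemize}
\item[(a)] $\E\Ft(x^*)\ge(1-\epsilon)\OPT$;
\item[(b)] $(1-\epsilon)\Ft(x)\le F(x\oplus y)+\Err$ for all $x$, where $\E\Err\le2\epsilon\OPT$;
\item[(c)] $\E[W+\Ft(0)]=O(\OPT/\eta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Start with the original summands, and get $\bar w$ from Lemma~\ref{lem:upper} with $u=\one/n$. Since $w_j\le f(\{j\})\le\OPT$, inequality \eqref{eq:Z} gives $W\le21n\OPT$.

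Run $\lceil\log_2n\rceil$ phases of $S_0$ steps. Each phase restarts Lemma~\ref{lem:mirror} with the $\bar w$ held at its start. A step receives $u_s$ and applies Lemmas~\ref{lem:split} and~\ref{lem:upper} with this vector. It then replaces $\bar w$ by $\bar w\wedge w^\sharp$ and returns the new $\bar w$ as the reward $r_s$. Let $y$ be the $\oplus$-sum of the $S_1$ vectors $\eta u_s$. Then $y\in\epsilon\K$, and (a) follows from Lemma~\ref{lem:split}(a).

Let $B_s$ be the maximum over $(1-s\eta)\K$ of the function $\Ft$ after $s$ steps. Lemma~\ref{lem:split}(b) gives $\E B_s\le(1+3\eta)\E B_{s-1}$. Hence $\E B_s\le e^{3\epsilon}\OPT\le2\OPT$. In particular $\E\Ft(0)$ and $\E\Ft(\eta u_s)$ are always at most $2\OPT$. Iterating Lemma~\ref{lem:split}(b) now gives (b).

Let $W$ and $W'$ be the values at the start and end of a phase. By \eqref{eq:Z} and Lemma~\ref{lem:split}(c), each of its steps has $\E\ip{r_s}{u_s}\le\E W/8+O(\OPT/\eta)$. The rewards decrease, so Lemma~\ref{lem:mirror} gives
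\[
(1-\epsilon)W'\le\frac1{S_0}\sum_s\ip{r_s}{u_s}+\frac W8 .
\]
Thus $\E W'\le\E W/2+O(\OPT/\eta)$, which proves (c).
\end{proof}

\subsubsection{Stochastic gradient ascent below a cap}
Fix the list of Lemma~\ref{lem:damp} and a cap $u\in\K$ with $u\ge\epsilon\lambda\one$. For $\epsilon u\le z\le u$, round $z$ down to $x\in\Gamma^n$, so that $x\le z\le(1+\epsilon)x$. The hypothesis of the theorem covers $x$. Its coordinates lie in a fixed set of $L=O(\epsilon^{-1}\log(n/\epsilon))$ values.

Apply the comparison at $x$ to $p\mapsto\Ft((1-\epsilon)p)$, which is the multilinear extension of a nonnegative submodular function. Let $g$ be the resulting vector, and $v(z)=\E\Ft((1-\epsilon)h(x))$. Choosing $o_i=x_i\one[g_i\le0]$ shows that $\ip{g^+}x\le v(z)/\alpha$. Hence $\ip g{z-x}\le\epsilon v(z)/\alpha$. With \eqref{eq:shrink},
\begin{equation}\label{eq:compz}
(1-\epsilon)\Ft(o)\le\frac{1+\epsilon}\alpha v(z)+\ip g{o-z}\qquad\text{for all }o\in[0,1]^n .
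\end{equation}
Put $\zeta=\epsilon\eta$ and $\beta=\zeta\epsilon^2/(16\kappa^2L)$. From now on, all normalizers are estimated to relative accuracy a small constant times $\beta$. Compute a table for $u$ and put $M=16\kappa^2L\widehat Z/\epsilon^2$, so that $\beta M=\zeta\widehat Z$.

\begin{lemma}\label{lem:est}
Given the table and $z$, we can use $\PP$ evaluations to draw $\chi\in\{0,\pm e_1,\dots,\pm e_n\}$ with
\[
|\E\chi_i-u_ig_i/M|\le\beta\,\E|\chi_i|\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
To \emph{abort} means to return $0$. We abort whenever \textsc{Sample} does not return an element.

\emph{Step 1.} Choose one of the $L$ values uniformly, call it $s$, and let $A=\{i:x_i=s\}$. Abort if $A$ is empty. Let $\mu$ be the measure shared by $A$, and abort if $\mu=0$. Draw $p$ from $|\mu|/\|\mu\|$. Put $q=(1-\epsilon)p$, and let $c$ be $(1-\epsilon)\|\mu\|$ times the sign of $\mu$ at $p$. Then $|c|\le\kappa$ and $sq_j\le\kappa u_j$ for all $j$. By \eqref{eq:partial}, for $i\in A$,
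\begin{equation}\label{eq:gi}
g_i=\E\sum_{\theta,R}\Pr\nolimits_q(R)\,\frac{c\,\varphi_\theta(i|R)}{1-q_i},
\end{equation}
where $\Pr_q$ is the law of $R\sim q$.

\emph{Step 2.} The sum \eqref{eq:gi} may be dominated by rare sets $R$, so we tilt their law. Draw $\theta$ with probability $\widehat Z_\theta/\widehat Z$, and draw $R\sim q$. With probability $1/2$ go to Step 3. Otherwise draw an anchor $j$ for $\theta$. With probability $sq_j/(\kappa u_j)$ add $j$ to $R$ and continue, and otherwise abort.

For $q_j>0$, adding $j$ produces a given set $R\ni j$ with probability $\Pr_q(R)/q_j$. So we reach Step 3 with the pair $(\theta,R)$ with probability
\[
\frac{\widehat Z_\theta}{Z_\theta}\cdot\frac{\Pr_q(R)\,D}{2\widehat Z},\qquad D=Z_\theta+\frac s\kappa\sum_{j\in R}|d_{\theta j}| .
\]

\emph{Step 3.} Draw $i$ from $\textsc{Sample}(\varphi_\theta,R,s\one_A,s\varphi_\theta(R))$. By Lemma~\ref{lem:env}, its normalizer $Y$ obeys
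\[
Y\le2s\varphi_\theta(R)+\sum_{i\in A}sd_{\theta i}^+\le2Z_\theta+2s\sum_{j\in R}|d_{\theta j}|\le2\kappa D .
\]
Compute an estimate $\widehat Y$. Compute an estimate $\widehat D$ of $D$ from $\textsc{Sample}(\varphi_\theta,\emptyset,(s/\kappa)\one_R,\widehat Z_\theta)$. Return $\operatorname{sign}(c\,\varphi_\theta(i|R))\,e_i$ with probability
\[
\frac{\widehat Y}{4\kappa\widehat D}\cdot\frac{|c|}\kappa\cdot\frac\epsilon{1-q_i}\cdot\frac{\epsilon u_i}{2s},
\]
and otherwise abort. Each of the four factors is at most one.

Multiply these probabilities, including the factor $1/L$ from Step 1. The outcome $(\theta,R,i)$ has probability $u_i/M$ times the absolute value of its term in \eqref{eq:gi}, up to relative error $\beta/2$. It is returned with the sign of that term. Summing over the outcomes proves the lemma.
\end{proof}

\begin{lemma}\label{lem:box}
With $(m+n)\PP$ evaluations we can find $z_1,\dots,z_T$ between $\epsilon u$ and $u$, and a vector $r\ge0$, such that with probability at least $1-\delta$, for all $o\in[0,1]^n$,
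\[
(1-\epsilon)\Ft(o)\le\frac{1+\epsilon}{(1-\epsilon)\alpha}\,\bar v+\ip{r\wedge\bar w}{o-u}+O(\zeta Z),\qquad\bar v=\frac1T\sum_tv(z_t).
\]
\end{lemma}
\begin{proof}
Let $\ell=\ln(4n/\delta)$ and $T=\lceil8n\ell/\beta^2\rceil$. Start from $\xi_1=\one$. Put $z_t=u\circ\xi_t$, draw $\chi_t$ by Lemma~\ref{lem:est}, and let $\xi_{t+1}$ be the projection of $\xi_t+\sqrt{n/T}\chi_t$ onto $[\epsilon,1]^n$. Telescoping $\|\xi_t-\xi\|_2^2$ gives
\begin{equation}\label{eq:ogd}
\frac1T\sum_t\ip{\chi_t}{\xi-\xi_t}\le\sqrt{n/T}\le\beta\qquad\text{for all }\xi\in[\epsilon,1]^n .
\end{equation}
Let $g_t$ be the vector in \eqref{eq:compz} at $z_t$. Let $\bar g$ and $\bar\chi$ be the averages over $t$, and let $\E_t$ denote expectation given the past.

For $X\in\{0,\pm1\}$ and $|\rho|\le1$ we have $\E e^{\rho X}\le\exp(\rho\E X+\rho^2\E|X|)$. Use the resulting supermartingale with $X=\chi_{ti}$ and $\rho=\pm\beta$, and with $X=|\chi_{ti}|$ and $\rho=-1/2$. Except with probability $3\delta/4$, for all $i$,
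\[
\Big|\sum_t(\chi_{ti}-\E_t\chi_{ti})\Big|\le\beta\sum_t\E_t|\chi_{ti}|+\frac\ell\beta,\qquad
\sum_t\E_t|\chi_{ti}|\le2\sum_t|\chi_{ti}|+4\ell .
\]
With Lemma~\ref{lem:est}, this gives
\[
\Big|\bar\chi_i-\frac{u_i\bar g_i}M\Big|\le b_i:=4\beta\Big(\frac1T\sum_t|\chi_{ti}|+\frac1n\Big),\qquad\sum_ib_i\le8\beta .
\]
Set $r_i=M(\bar\chi_i+b_i)^+/u_i$. Then $r\ge\bar g$ and $\ip ru\le\ip{\bar g^+}u+16\beta M$.

By Azuma's inequality and Lemma~\ref{lem:est}, the average of $\ip{g_t}{z_t}/M$ is at least that of $\ip{\chi_t}{\xi_t}$ minus $2\beta$, except with probability $\delta/4$. In \eqref{eq:ogd} take $\xi_i=1$ where $\bar g_i\ge0$, and $\xi_i=\epsilon$ elsewhere. We get
\[
\frac1T\sum_t\ip{g_t}{z_t}\ge\ip{\bar g^+}u-\epsilon\ip{\bar g^-}u-11\beta M .
\]
Averaging \eqref{eq:compz} therefore gives, for all $o$,
\[
(1-\epsilon)\Ft(o)\le\frac{1+\epsilon}\alpha\bar v+\ip{\bar g}o-\ip{\bar g^+}u+\epsilon\ip{\bar g^-}u+11\beta M .
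\]
The choice $o_i=u_i\one[\bar g_i<0]$ shows that $(1-\epsilon)\ip{\bar g^-}u\le\frac{1+\epsilon}\alpha\bar v+11\beta M$. Substituting this bound proves the lemma with $r$ in place of $r\wedge\bar w$.

Finally, obtain $o'$ from $o$ by zeroing the coordinates where $r_i>\bar w_i$. By \eqref{eq:Z}, $\Ft(o)\le\Ft(o')+\ip{\bar w}{o-o'}$. Apply the inequality just proved to $o'$, and use $\ip r{o'-u}+\ip{\bar w}{o-o'}\le\ip{r\wedge\bar w}{o-u}$.
\end{proof}

\subsubsection{The outer loop}
Take $S=\lceil2\ln(n/\epsilon)/\zeta^2\rceil$, so that the total cost is $(m+n)\PP$. Condition on the outcome of Lemma~\ref{lem:damp}. With probability at least $1-\epsilon$, Lemma~\ref{lem:box} holds in all $S$ rounds. Average its conclusions at $o=(1-\epsilon)x^*$, and use Lemma~\ref{lem:mirror}, \eqref{eq:shrink} and \eqref{eq:Z}. The average $\hat v$ of $v$ over all the iterates then satisfies
\[
(1-\epsilon)^2\Ft(x^*)\le\frac{1+\epsilon}{(1-\epsilon)\alpha}\,\hat v+O(\zeta)\big(W+\Ft(0)\big).
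\]
In the remaining case we use $\hat v\ge0$. Parts (a) and (c) of Lemma~\ref{lem:damp} give $\E\hat v\ge(\alpha-O(\epsilon))\OPT$. By part (b), the output has expected value at least $(1-\epsilon)\E\hat v-2\epsilon\OPT$. It is feasible because it is at most $(1-\epsilon)h(x)+y\in\K$. \qed

\subsection{Proof of the main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main})}
Choose $\alpha'\in(\alpha,\alpha^*)$ and a rational $\epsilon$ that is a small multiple of $\alpha'-\alpha$. Theorem~\ref{thm:comp} applied to $\alpha'$ supplies comparisons with $h(x)\le x$, and hence $h(x)\in\K$ for $x\in\K$. Now apply Theorem~\ref{thm:method}. For the cube we have $\lambda=1$, and Appendix~\ref{app:cube} supplies the required comparisons with ratio $1/2$ and weight $2/\epsilon^2$.

For part (i) of the corollary, delete the loops and let $\K$ be the matroid polytope. Swap rounding \cite{CVZ} turns $x\in\K$ into an independent set $S$ with $\E f(S)\ge F(x)$, for any submodular $f$, without evaluating $f$.

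For part (ii), apply the theorem to the average $\hat f$ of $m=\lceil n/\epsilon^2\rceil$ samples. The expected optimum of its multilinear extension is at least $\OPT$. Hoeffding's lemma gives $\E\max_S|\hat f(S)-f(S)|\le\sqrt{\ln(2^{n+1})/(2m)}\le\epsilon$. \qed

\appendix
\section{An Example that Requires Nearly Linear Cost}\label{app:lower}
Fix $\alpha>1/4$ and let $n$ be large. We show that finding a set with expected ratio $\alpha$ takes $\Omega(m+n/\log n)$ evaluations, even without constraints. Choose $P\subseteq V$ and an index $\theta^*$ uniformly and independently. Let $f_{\theta^*}(S)=|S\cap P|\cdot|V\setminus(S\cup P)|$, a directed cut function, and let the other summands vanish. The expected optimum is $n(n-1)/4$.

Let $\gamma>0$ be small. By Hoeffding's inequality, a fixed set has value at most $(1/4+\gamma)^2n^2$, except with probability $2e^{-2\gamma^2n}$. Fix the random bits of an algorithm that makes $Q$ evaluations.

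If $Q\le\gamma^2n/(2\ln n)$, the algorithm has at most $n^{2Q}\le e^{\gamma^2n}$ possible outputs, and a union bound covers them all. If $Q\le\gamma m$, then with probability at least $1-\gamma$ it never evaluates $f_{\theta^*}$, and so returns a fixed set. In both cases its expected value is at most $((1/4+\gamma)^2+\gamma/4+o(1))n^2$. For small $\gamma$ this is less than $\alpha$ times the expected optimum.

\section{An Explicit Comparison on the Cube}\label{app:cube}
The following calculation linearizes the double greedy analysis of \cite{BFNS}; a related online analysis appears in \cite{HLS}. Given $x$, put $h=\frac14\one+\frac12x$. Replace the coordinates of the three vectors $0$, $\one$ and $o$ by those of $h$, one at a time and in a common order. Let $a_i$ and $b_i$ be the values of $\partial_iF$ on the first and second paths when coordinate $i$ is replaced. On the third path this derivative lies in $[b_i,a_i]$. Hence
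\[
F(o)-F(h)\le\sum_i\big[o_i(1-h_i)a_i-(1-o_i)h_ib_i\big],\qquad
2F(h)\ge\sum_i\big[h_ia_i-(1-h_i)b_i\big].
\]
With $g_i=(1-h_i)a_i+h_ib_i$ and $x_i=2h_i-\frac12$, these combine to
\[
F(o)-2F(h)\le\ip g{o-x}-2\sum_i\big(h_i-\tfrac12\big)^2(a_i-b_i)\le\ip g{o-x}.
\]
Now order the coordinates by independent uniform labels and take expectations. This gives
\[
g_i=\int_0^1\big[(1-h_i)\,\partial_iF(th)+h_i\,\partial_iF(th+(1-t)\one)\big]\,dt .
\]
The corresponding $\mu_i$ is a probability measure that depends on $i$ only through $x_i$. We have obtained a comparison with ratio $1/2$ and weight $1/\min_jx_j$.

\end{document}
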